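\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hw}{\hat{w}}
\newcommand{\hW}{\hat{W}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Stability of Weighted Parameter Averaging\\ for Distributed SVM Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted parameter averaging (WPA) trains an SVM on each of $M$ partitions of $L$ points and then learns a linear combination of the solutions. Das and Bhattacharya stated that replacing one point moves the result by $O(\frac1{ML})$. We show that this is false: the exact worst-case order is $\min\{1,1/\sqrt{\sigma L}\}$, with no decay in $M$, where $\sigma$ is the least singular value of the matrix of local solutions. We then determine the best stability attainable by \emph{any} method of choosing weights that comes within $\eps$ of the best weights in an $\ell_p$ ball. For $1\le p\le 2$ our upper and lower bounds match in $M$, $L$, $\eps$, the radius of the ball and the regularization, and do not depend on the dimension. For $p>2$ they match in every fixed dimension $d\ge3$. In particular, for the Euclidean ball of radius $K/\sqrt M$ and many partitions, the optimal stability is $\Theta\big(K^2/(\eps^{3/2}ML)\big)$. A distributed algorithm attains it with no conditioning assumption, and its objective value is never worse than that of plain averaging.
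\end{abstract}

\section{Introduction}

When a training set is spread over $M$ machines with $L$ points each, a cheap way to train a support vector machine (SVM) is to solve the $M$ local problems and merge the solutions. One would like the merged hypothesis to be as \emph{stable} as the centralized SVM, which moves by $O(\frac1{ML})$ when one training point is replaced \cite{be}. Such a bound gives concentration of the learnt parameter and limits the influence of any single record.

Parameter averaging (PA) merges with uniform weights. Mann et al.\ \cite{mann} showed that it keeps the $O(\frac1{ML})$ stability. However, averaging does not reduce the bias of the local solutions, and its accuracy suffers when there are many small partitions \cite{zdw,ssz}. The statistical error of non-uniform weights has been studied for ridge regression \cite{ds} and for a server that holds data of its own \cite{tjs}.

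Another approach is to learn the weights by minimizing the training objective. This is the weighted parameter averaging (WPA) of Das and Bhattacharya \cite{db}. Their main theorem states that WPA also has stability $O(\frac1{ML})$, and the claim reappears in \cite{dcab}. Izbicki and Shelton \cite{is} learn the weights with a ridge penalty and study the estimation error; see also \cite{acowa}. For the related method of stacking, Arsov et al.\ \cite{apk} consider an average-case notion of stability, and Eaton et al.\ \cite{eaton} bound the disagreement between independent runs. Optimal trade-offs between stability and accuracy are studied in \cite{cjy} for iterative optimization and in \cite{clb} for statistical estimation. We take the same minimax view of learnt weights.

In this paper, we first find the exact stability of WPA (Theorem \ref{thm:wpa}). For fixed regularization it is $\Theta(\min\{1,1/\sqrt{\sigma L}\})$, where $\sigma$ bounds the singular values of the matrix of local solutions from below. The lower bound holds even when the local solutions are orthogonal. Hence the theorem of \cite{db} is false, and assuming good conditioning does not restore it.

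Our main contribution is to determine what can be achieved instead. Let $R$ bound the norm of the data, let $\lambda$ be the regularization parameter, and put $r=R/\sqrt{2\lambda}$. Consider all rules that output a linear combination of the local solutions with objective within $\eps$ of the best combination satisfying $\|\beta\|_p\le B$. We show (Theorem \ref{thm:main}) that the best stability among them has order
\[
\frac1{\sqrt\lambda}\,\min\Big\{1,\ r\sqrt{\frac BL},\ \frac{r^2B}{L\sqrt\eps},\ \frac{r^{q+1}B^q}{L\,\eps^{\,q-1/2}}\Big\},\qquad \frac1p+\frac1q=1,
\]
where the last term is omitted for $p=1$. For $p\le2$ the constants depend only on $p$. For $p>2$ our upper bound has an extra factor $\sqrt d$ in dimension $d$, and for $p>3$ some dependence on $d$ is unavoidable. The formula tells exactly when the rate $\frac1{ML}$ is possible. For $p>1$ it is possible if and only if $B$ is within a constant factor of the norm of the uniform weights. Against the simplex of weights suggested in \cite{mann}, no rule gains any stability from additional partitions.

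\section{Stable Weighted Parameter Averaging (SWPA)}

This section sets up the problem, describes a distributed algorithm and proves the upper bounds. They hold for every loss that is convex, nonnegative, $r$-Lipschitz in $w$ and at most $1$ at $w=0$. The matching lower bounds, for the hinge loss, are in Section \ref{sec:lower}.

\subsection{Background}

A dataset $S$ consists of partitions $S_1,\dots,S_M$, each with $L$ points $(x,y)\in\RR^d\times\{-1,1\}$, where $\|x\|\le R$. Put $N=ML$. The SVM objective is $\lambda\|w\|^2+\frac1N\sum(1-yw^Tx)_+$. We multiply $w$ by $\sqrt{2\lambda}$ and represent each point by $u=yx/\sqrt{2\lambda}$. The objective becomes
\begin{equation}\label{eq:F}
F_S(w)=\frac12\|w\|^2+\frac1N\sum_{u\in S}\ell(w;u),\qquad \ell(w;u)=(1-u^Tw)_+,\qquad \|u\|\le r=\frac R{\sqrt{2\lambda}}.
\end{equation}
Objective values are unchanged, and distances return to the original units on division by $\sqrt{2\lambda}$. We assume $r\ge1$. For $r<1$ every SVM solution is the mean of its points, so PA is exact.

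Let $\hw_m$ be the SVM solution on $S_m$ and let $\hW=[\hw_1,\dots,\hw_M]$. PA returns $\bar w=\frac1M\sum_m\hw_m$. WPA returns the minimizer of $F_S$ over the column space of $\hW$. Datasets $S,S'$ are \emph{neighbours} if they differ in one point. In the upper bounds we take this point to be in partition $M$. Primes denote quantities computed from $S'$.

The following lemma is the usual strong convexity argument \cite{be}.

\begin{lem}\label{lem:sc}
Let $X$ be a matrix and $H$ a convex function. Let $\beta^*$ minimize $J(\beta)=\frac12\|X\beta\|^2+H(\beta)$ over a convex set $C$.
\begin{enumerate}
\item[(a)] $J(\beta)\ge J(\beta^*)+\frac12\|X\beta-X\beta^*\|^2$ for all $\beta\in C$.
\item[(b)] If $0\in C$, $H\ge0$ and $H(0)\le1$, then $\|X\beta^*\|\le1$.
\item[(c)] If $\beta'$ solves the same problem for a convex $H'$, and $H'-H$ is a $c$-Lipschitz function of $X\beta$, then $\|X\beta^*-X\beta'\|\le c$.
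\end{enumerate}
\end{lem}
\begin{proof}
For $0<t<1$,
\[
J(\beta^*)\le J((1-t)\beta^*+t\beta)\le(1-t)J(\beta^*)+tJ(\beta)-\tfrac12t(1-t)\|X\beta-X\beta^*\|^2 .
\]
Rearranging and letting $t\to0$ gives (a). For (b), take $\beta=0$ in (a). For (c), add (a) for the two problems to get $\|X\beta^*-X\beta'\|^2\le c\|X\beta^*-X\beta'\|$.
\end{proof}

Taking $X=I$ gives
\begin{equation}\label{eq:local}
\|\hw_m\|\le1,\qquad\|\hw_M-\hw'_M\|\le\delta:=2r/L .
\end{equation}
We also use two bounds on the objective. If $\|w\|\le1$ and $\|w'-w\|\le\xi\le1$, then
\begin{align}
F_S(w')&\le F_S(w)+\tfrac52r\xi,\label{eq:lip}\\
F_{S'}(w')&\le F_S(w)+\tfrac72r\xi\qquad\text{provided }\xi\ge\delta/M.\label{eq:lip2}
\end{align}
Indeed, the regularizer grows by at most $\frac32\xi$ and the loss by at most $r\xi$. Replacing a point raises the objective at $w$ by at most $(1+r)/N\le\delta/M$.

\subsection{Weighting rules}

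A \emph{weighting rule} is any map $A$ such that $A(S)$ lies in the column space of $\hW$. It may inspect all the data and use weights of any size. Its \emph{stability} is $\gamma(A)=\sup\|A(S)-A(S')\|$, where the supremum is over neighbours.

Fix $p\in[1,\infty]$, its conjugate exponent $q$, an accuracy $0<\eps\le1$ and a radius
\[
B=KM^{-1/q},\qquad K\ge1 .
\]
Here $M^{-1/q}$ is the $\ell_p$ norm of the uniform weights. We call $A$ \emph{$\eps$-accurate} if, for all $S$,
\[
F_S(A(S))\le\OPT(S)+\eps,\qquad\text{where }\OPT(S)=\min_{\|\beta\|_p\le B}F_S(\hW\beta).
\]
Let $\Gamma$ be the infimum of $\gamma(A)$ over $\eps$-accurate weighting rules. We will compare $\Gamma$ with
\begin{equation}\label{eq:phi}
\Phi=\min\Big\{1,\ r\sqrt{\frac BL},\ \frac{r^2b}{L\sqrt\eps}\Big\},\qquad b=B\,\Big(\min\Big\{1,\frac{rB}\eps\Big\}\Big)^{q-1},
\end{equation}
where $b=B$ for $p=1$. The next lemma shows that weights larger than $b$ are not needed.

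\begin{lem}\label{lem:clip}
The set $\mathcal B=\{\beta:\|\beta\|_p\le B,\ \|\beta\|_\infty\le b\}$ contains the uniform weights, and $\min_{\beta\in\mathcal B}F_S(\hW\beta)\le\OPT(S)+\frac52\eps$.
\end{lem}
\begin{proof}
Both claims are clear if $b=B$. Otherwise $1<p<\infty$ and $b=B^q(r/\eps)^{q-1}\ge1/M$, which gives the first claim. In this case also
\begin{equation}\label{eq:bid}
B^pb^{1-p}=\eps/r .
\end{equation}
Let $\beta$ attain $\OPT(S)$, so that $\|\hW\beta\|\le1$ by Lemma \ref{lem:sc}(b). Clip its entries to $[-b,b]$. By \eqref{eq:local}, this moves $\hW\beta$ by at most $\sum_{|\beta_m|>b}|\beta_m|\le B^pb^{1-p}=\eps/r$. Now apply \eqref{eq:lip}.
\end{proof}

\subsection{Distributed algorithm for SWPA}

Let $p\le2$; the case $p>2$ is treated in Appendix A. We smooth the loss by its Moreau envelope,
\[
\ell^\eps(w;u)=\min_v\Big\{\ell(v;u)+\frac{r^2}{2\eps}\|v-w\|^2\Big\}.
\]
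This function is convex, nonnegative and $r$-Lipschitz. Its gradient is $(r^2/\eps)$-Lipschitz, and $\ell-\eps/2\le\ell^\eps\le\ell$ \cite[Chapters 6 and 10]{beck}. Let $F^\eps_S$ be \eqref{eq:F} with $\ell^\eps$ in place of $\ell$. We combine smoothing with the cap $b$, a ridge penalty on the weights as in \cite{is}, and a final interpolation with PA.

\medskip
\noindent\textbf{Algorithm 1 (SWPA).} Put $\tau=\eps/(B^pb^{2-p})$.
\begin{enumerate}
\item Compute the local solutions and share $\hW$.
\item Find the minimizer $\beta$ and the value $V$ of
\begin{equation}\label{eq:swpa}
\min_{\|\beta\|_\infty\le b}\ F^\eps_S(\hW\beta)+\frac\tau2\|\beta\|^2,
\end{equation}
and put $\theta=\hW\beta$.
\item Put $D=F_S(\bar w)-V$ and $t=\min\{1,(D/\eps-\frac12)_+\}$. Return $A(S)=(1-t)\bar w+t\theta$.
\end{enumerate}

Problem \eqref{eq:swpa} is a sum of $M$ local losses and a regularizer in $M$ variables. It can be solved by consensus ADMM \cite{boyd} as in \cite{db}, with messages of length $M$. The update at the master becomes a quadratic program over a box. Step 3 needs two more scalars from each machine. Our bounds refer to the exact minimizer of \eqref{eq:swpa}.

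\subsection{Bounds on stability}

We first treat exact minimization of $F_S$ over the weights, which includes WPA. The square root in the bound is typical of minimizers under perturbed constraints \cite{aw}.

\begin{lem}\label{lem:exact}
Let $C\subseteq\RR^M$ be convex with $0\in C$. Let $\beta$ and $\beta'$ minimize $F_S(\hW\,\cdot)$ and $F_{S'}(\hW'\,\cdot)$ over $C$. Suppose that $\|\beta\|_\infty,\|\beta'\|_\infty\le B_0$, where $B_0\ge1/M$. Then
\[
\|\hW\beta-\hW'\beta'\|\le\min\{2,\,6r\sqrt{B_0/L}\}.
\]
\end{lem}
\begin{proof}
Both vectors lie in the unit ball, so we may assume $B_0\delta\le1$. By symmetry, assume $F_S(\hW\beta)\le F_{S'}(\hW'\beta')$. We have $\|\hW\beta-\hW'\beta\|\le B_0\delta$. Lemma \ref{lem:sc}(a) and \eqref{eq:lip2} give
\[
\tfrac12\|\hW'\beta-\hW'\beta'\|^2\le F_{S'}(\hW'\beta)-F_S(\hW\beta)\le\tfrac72rB_0\delta .
\]
The total distance is at most $(1+\sqrt7)\sqrt{rB_0\delta}\le6r\sqrt{B_0/L}$.
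\end{proof}

For SWPA we separate the change in $\hW$ from the change in the loss, as is done in \cite{db}. The columns that do not change contribute terms of a favourable sign, so no Gram matrix has to be inverted. Write $U=rb\delta/\sqrt\eps$, and note that $\delta/M\le b\delta\le U$.

\begin{lem}\label{lem:core}
The vectors computed in step 2 satisfy $\|\theta-\theta'\|\le6U$.
\end{lem}
\begin{proof}
Let $\tilde\beta$ solve \eqref{eq:swpa} with the dataset $S$ and the matrix $\hW'$, and put $\tilde\theta=\hW'\tilde\beta$. Lemma \ref{lem:sc} gives $\|\tilde\theta\|\le1$ and $\|\tilde\theta-\theta'\|\le2r/N\le U$. It remains to show $\|\theta-\tilde\theta\|\le5U$.

Put $g=\nabla F_S^\eps(\theta)$, $\tilde g=\nabla F_S^\eps(\tilde\theta)$, $v=g-\tilde g$ and $Q=v^T(\theta-\tilde\theta)$. Then $\|\tilde g\|\le2r$. The function $F_S^\eps$ is $1$-strongly convex and its gradient is $(2r^2/\eps)$-Lipschitz. Strong monotonicity and co-coercivity of the gradient \cite[Chapter 5]{beck} give
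\begin{equation}\label{eq:coco}
\|\theta-\tilde\theta\|^2\le Q,\qquad\|v\|^2\le2r^2Q/\eps .
\end{equation}
Let $x=\beta-\tilde\beta$ and $e=\hw_M-\hw'_M$. The constraint in \eqref{eq:swpa} is a box, so the optimality conditions hold for each coordinate separately:
\[
x_m(\hw_m^Tg+\tau\beta_m)\le0\le x_m\big((\hw'_m)^T\tilde g+\tau\tilde\beta_m\big).
\]
Subtracting gives $x_m\hw_m^Tv\le0$ for $m<M$, and
\[
Y:=x_M\hw_M^Tv\le-\tau x_M^2-x_Me^T\tilde g\le-\tau x_M^2+2r\delta|x_M| .
\]
Hence $Y\le r^2\delta^2/\tau$. Also, $Y>0$ forces $|x_M|\le2r\delta/\tau$, so $Y\le2r\delta\|v\|/\tau$. Since $\theta-\tilde\theta=\sum_mx_m\hw_m+\tilde\beta_Me$, we obtain
\[
Q\le b\delta\|v\|+\min\big\{r^2\delta^2/\tau,\ 2r\delta\|v\|/\tau\big\}.
\]
If $b=B$, then $\tau=\eps/b^2$, and \eqref{eq:coco} gives $Q\le\sqrt2\,U\sqrt Q+U^2$. If $b<B$, then $\tau=r/b$ by \eqref{eq:bid}, and $Q\le3\sqrt2\,U\sqrt Q$. In both cases $\sqrt Q\le5U$.
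\end{proof}

\begin{thm}\label{thm:swpa}
Let $1\le p\le2$. For all $M$, $L$ and $d$, SWPA is $4\eps$-accurate, satisfies $F_S(A(S))\le F_S(\bar w)$ on every dataset, and has stability
\[
\gamma(A)\le\frac{40\,r^2b}{L\sqrt\eps}.
\]
In particular, for $p=2$ we have $\gamma(A)\le40K^2r^3/(\eps^{3/2}ML)$.
\end{thm}
\begin{proof}
On $\mathcal B$ we have $\|\beta\|^2\le B^pb^{2-p}$, so the penalty in \eqref{eq:swpa} is at most $\eps/2$ there. Lemma \ref{lem:clip} gives $V\le\OPT(S)+3\eps$. Also $F_S(\theta)\le V+\eps/2$. By convexity,
\[
F_S(A(S))\le V+\tfrac\eps2+(1-t)\big(D-\tfrac\eps2\big)\le V+\tfrac\eps2+t(1-t)\eps\le\OPT(S)+4\eps .
\]
If $t>0$, then $F_S(\theta)\le V+\eps/2<F_S(\bar w)$. Thus $F_S(A(S))\le F_S(\bar w)$ in all cases.

For stability, we may assume $b\delta\le1$, since the outputs lie in the unit ball. Assume also, by symmetry, that $t\le t'$. Write
\[
A(S)-A(S')=(1-t')(\bar w-\bar w')+t'(\theta-\theta')+(t-t')(\theta-\bar w).
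\]
By \eqref{eq:local} and Lemma \ref{lem:core}, the sum of the first two terms has norm at most $6U$. The third term vanishes unless $t<1$, that is, unless $D<\frac32\eps$. In that case, Lemma \ref{lem:sc}(a) applied to \eqref{eq:swpa} at the uniform weights gives
\[
\tfrac12\|\theta-\bar w\|^2\le D+\eps/2\le2\eps .
\]
Inequality \eqref{eq:lip2} also holds for the smoothed loss. Evaluate each of the two problems \eqref{eq:swpa} at the minimizer of the other, and use \eqref{eq:lip2} with $\xi=b\delta$. This gives $|V-V'|\le\frac72rb\delta$. Likewise $|F_S(\bar w)-F_{S'}(\bar w')|\le\frac72rb\delta$. So $|t-t'|\le7rb\delta/\eps$, and the third term has norm at most $14U$. The total is $20U=40r^2b/(L\sqrt\eps)$. For $p=2$, use $b\le rB^2/\eps$.
\end{proof}

If the training points are independent, the Efron--Stein and bounded differences inequalities \cite{blm} turn this into a deviation bound. With probability at least $1-\zeta$,
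\[
\|A(S)-\EE A(S)\|\le\gamma(A)\sqrt{N/2}\,\big(1+\sqrt{\log(1/\zeta)}\big).
\]
For $1<p\le2$ and fixed $K,r,\eps,\zeta$, this is $O(1/\sqrt{ML})$. It concerns deviation from the mean and does not bound the bias.

\section{Results on Constructed Datasets}\label{sec:lower}

We now construct datasets on which the above bounds are attained. Throughout this section,
\begin{equation}\label{eq:range}
M\ge6,\qquad L\ge r\ge300 .
\end{equation}
We have not optimized the numerical constants.

\subsection{Building blocks}

Call $u^Tw$ the \emph{margin} of $u$ at $w$. We certify minimizers by the subgradient condition. A vector $w$ in a subspace $\mathcal V$ minimizes the SVM objective of $k$ points over $\mathcal V$ if
\begin{equation}\label{eq:kkt}
w-\frac1k\sum_u\alpha_uu\ \perp\ \mathcal V
\end{equation}
for some multipliers $\alpha_u\in[0,1]$ that equal $1$ at margins below $1$ and equal $0$ at margins above $1$. In particular, the mean of the points of a partition is its local solution if all margins at the mean are at most $1$.

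A \emph{block} of $u$ means $\lfloor L/3\rfloor$ copies of $u$. Put $\omega=\lfloor L/3\rfloor/L\in[\frac14,\frac13]$. All points that we do not specify are zero. For orthonormal $e_1,e_2,e_3$ and $0<\eta\le1$, define
\[
a_0=\frac1{200},\qquad\nu=\frac r{300}\ge1,\qquad u_1=\frac{e_1+\nu e_3}{a_0},\qquad u_2=\frac{e_1+\eta e_2}{a_0}.
\]
Then $\|u_i\|^2+32\le r^2$, and both points have margin $1$ at $a_0e_1$. The idea in both constructions is that access to a displacement of order $\eta^2/r$ along $e_3$ lets the minimizer slide a distance of order $\eta$ along $e_2$.

The examples extend to the convention of \cite{db}, in which a constant feature is appended for the intercept. Replace each labelled point $(x,y)$ by the pair $(x,y),(-x,-y)$ before appending it. All objectives are then even in the intercept, so all local solutions and their combinations have intercept zero. This doubles $L$ and the number of replaced points, and changes $R^2$ to $R^2+1$.

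\subsection{Exact stability of WPA}

\begin{thm}\label{thm:wpa}
Assume \eqref{eq:range}, $d\ge M+1$ and $0<\sigma\le\frac14$. Let $\Delta(\sigma)$ be the supremum of the distance between the outputs of WPA over neighbours with $\hW^T\hW\succeq\sigma^2I$ and $(\hW')^T\hW'\succeq\sigma^2I$. Then
\[
\frac1{40000}\min\Big\{1,\frac r{\sqrt{\sigma L}}\Big\}\le\Delta(\sigma)\le6\min\Big\{1,\frac r{\sqrt{\sigma L}}\Big\}.
\]
The lower bound is attained by a pair for which both $\hW$ and $\hW'$ have orthogonal columns.
\end{thm}
\begin{proof}
The output of WPA has norm at most $1$, so its weights have norm at most $1/\sigma$. The upper bound follows from Lemma \ref{lem:exact} with $B_0=1/\sigma$.

\emph{The datasets.} Take orthonormal vectors $e_1,e_3,f_2,\dots,f_M$, and put $e_2=(f_2-f_3)/\sqrt2$. Set
\[
\eta=\frac1{100}\min\Big\{1,\frac r{\sqrt{\sigma L}}\Big\},\qquad\kappa=\frac{20\eta^2}\nu\le1,\qquad v=\frac{e_1+\kappa e_3}{\sqrt{1+\kappa^2}} .
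\]
In $S$, partition $1$ has a block of $-(\sigma/\omega)e_1$. Each partition $m\ge2$ has a block of $f_m$. Each partition $m\ge4$ also has a block of $u_i+4(f_m-f_{m+1})$ for $i=1,2$, where $f_{M+1}$ means $f_4$. We say that these last points are of type $i$, and call all other points ordinary. To obtain $S'$, replace one zero point of partition $1$ by $z=\sigma L(e_1-v)$. Its norm is at most $\sigma L\kappa=6000\eta^2\sigma L/r\le r$.

\emph{Local solutions.} For $m\ge2$ we have $\hw_m=\omega f_m$. This follows from \eqref{eq:kkt}, because the points of types $1$ and $2$ in partition $m$ have margin $4\omega\ge1$ there. Also $\hw_1=-\sigma e_1$ and $\hw'_1=-\sigma v$, since these are the means and all margins at them are below $1$. For the point $z$, the margin is
\[
\sigma^2L(1-e_1^Tv)\le\sigma^2L\kappa^2/2\le\sigma r\kappa/2=3000\sigma\eta^2<1 .
\]
Both matrices therefore have orthogonal columns of length at least $\sigma$.

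\emph{Outputs.} Put $h=\frac\omega M\sum_{m\ge2}f_m$ and $\pi=\omega(M-3)/M\ge\frac18$. The vector $h$ is orthogonal to $e_1,e_2,e_3$ and to all points of types $1$ and $2$. Give multiplier $1$ to the ordinary points and $\alpha_i$ to the points of type $i$. The cyclic differences cancel, so
\[
\frac1N\sum_{u\in S}\alpha_uu=h+\frac{\hw_1}M+\pi(\alpha_1u_1+\alpha_2u_2).
\]
The same holds for $S'$ with $\hw_1'$ in place of $\hw_1$.

On $S$ the output is $\theta=a_0e_1+h$. Indeed, at $\theta$ both types have margin $1$ and the ordinary points have margin below $1$. Take $\alpha_1=a_0(a_0+\sigma/M)/\pi\le1$ and $\alpha_2=0$. The vector in \eqref{eq:kkt} is then a multiple of $e_3$, as required.

On $S'$ the output is $\theta'=a(e_1+\kappa e_3)+\eta y\,e_2+h$, where
\[
y=\frac{a_0(1+\kappa^2)+\sigma\sqrt{1+\kappa^2}/M}{1+\eta^2(1+\kappa^2)}\in\Big[\frac{a_0}2,\,14a_0\Big],\qquad a=a_0-\eta^2y .
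\]
Indeed, at $\theta'$ type $2$ has margin $1$, and type $1$ has margin
\[
a(1+\nu\kappa)/a_0\ge(1-14\eta^2)(1+20\eta^2)\ge1 .
\]
The ordinary points have margin below $1$; in particular $z^T\theta'\le0$. Take $\alpha_1=0$ and $\alpha_2=a_0y/\pi\le1$. The vector in \eqref{eq:kkt} is $a(e_1+\kappa e_3)+\sigma v/M-ye_1$. It is orthogonal to every $f_m$, and it is orthogonal to $v$ by the choice of $y$.

Hence $\|\theta-\theta'\|\ge\eta y\ge\eta/400$.
\end{proof}

This contradicts Theorem 2.4 of \cite{db}. That paper scales the columns of $\hW$ to length $1/\sqrt M$. Scaling does not change the output of WPA, and in our example it makes both Gram matrices equal to $I/M$. Yet for fixed $r$ the output moves by $\Omega(1/\sqrt L)$ when $\sigma=\frac14$, and by $\Omega(1)$ when $\sigma=1/L$, for every $M\ge6$. The proof of Lemma 2.3 in \cite{db} bounds an expression $(x_1)_+-(x_2)_++(x_3)_+-(x_4)_+$ by $|x_1-x_2+x_3-x_4|$. This inequality fails at $(1,0,-1,0)$.

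\subsection{Comparison with all weighting rules}

\begin{lem}\label{lem:pair}
Assume \eqref{eq:range} and $d\ge3$. Let $m_0=\lfloor M/6\rfloor$. Suppose that an integer $1\le j\le m_0$ and numbers $0<\rho\le\frac14$ and $10^4\sqrt\eps\le\eta\le1$ satisfy
\begin{equation}\label{eq:budget}
3\eta^2\le rB\rho\,j^{1/q}.
\end{equation}
Then $\Gamma\ge\eta/(2000\,jn)$, where $n=\lceil\rho L/r\rceil$.
\end{lem}
\begin{proof}
Let $S'$ consist of the following partitions, with all remaining partitions zero.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Number of partitions & Blocks in each & Local solution\\ \hline
$m_0$ & $e_1,\ u_1,\ u_2$ & $\omega e_1$\\
$m_0$ & $-e_1$ & $-\omega e_1$\\
$m_0$ for each sign & $\pm e_2$ & $\pm\omega e_2$\\
$j$ for each sign & $\pm(\rho/\omega)e_3$ & $\pm\rho e_3$\\ \hline
\end{tabular}
\end{center}
In the first row $u_1$ and $u_2$ have margin $\omega/a_0>1$, so \eqref{eq:kkt} holds. In the other rows the solution is the mean.

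To obtain $S$, replace $n$ zero points by $\mp(\rho L/n)e_3$ in each partition of the last row. There is room for them because $n\le L/(4r)+1$, and their norm is at most $r$. The means of these partitions become zero, and so do their local solutions. Thus $S$ and $S'$ differ in $2jn$ points. The column space is $\mathrm{span}(e_1,e_2)$ for $S$ and $\mathrm{span}(e_1,e_2,e_3)$ for $S'$.

We claim that the minimizers of $F_S$ and $F_{S'}$ over these spaces are, respectively,
\[
w=a_0e_1,\qquad w'=(a_0-s)e_1+\frac s\eta e_2+\frac s\nu e_3,\qquad\text{where }s=\frac{a_0}{1+\eta^{-2}+\nu^{-2}}\in\Big[\frac{a_0\eta^2}3,\,a_0\eta^2\Big].
\]
In each dataset, the points other than $u_1,u_2$ sum to zero and have margin below $1$ at the claimed minimizer. The points $u_1$ and $u_2$ have margin $1$. Each of them makes up a fraction $\omega m_0/M\ge\frac1{48}\ge a_0^2$ of the data, since $m_0\ge M/12$. Finally, $w-a_0^2u_1$ is a multiple of $e_3$, and
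\[
w'=a_0s\,\nu^{-2}u_1+a_0s\,\eta^{-2}u_2,
\]
with both coefficients in $[0,a_0^2]$. So \eqref{eq:kkt} proves the claim.

Next, both minimizers can be written with weights of norm at most $B$. For $w'$, spread each coordinate evenly over the partitions with local solution $\omega e_1$, $\omega e_2$ or $\rho e_3$. By \eqref{eq:budget}, the resulting weights satisfy
\[
\|\beta\|_p\le\frac{2a_0}\omega\,m_0^{-1/q}+\frac{3\eta^2}{2r\rho}\,j^{-1/q}\le96a_0M^{-1/q}+\frac B2\le B .
\]
For $w$, only the first term is needed. Hence $\OPT(S)=F_S(w)$ and $\OPT(S')=F_{S'}(w')$.

Let $A$ be $\eps$-accurate. By Lemma \ref{lem:sc}(a), $A(S)$ is within $\sqrt{2\eps}$ of $w$ and $A(S')$ is within $\sqrt{2\eps}$ of $w'$. Passing from $S$ to $S'$ one point at a time gives
\[
2jn\,\gamma(A)\ge\|A(S)-A(S')\|\ge\frac\eta{600}-2\sqrt{2\eps}\ge\frac\eta{1000}.\qedhere
\]
\end{proof}

\begin{thm}[Optimal stability]\label{thm:main}
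For each $p\in[1,\infty]$ there are constants $c_p,C_p>0$ with the following property. For all $M\ge6$, $L\ge r\ge300$, $d\ge3$, $B\ge M^{-1/q}$ and $0<\eps\le10^{-8}$, and with $\Phi$ as in \eqref{eq:phi},
\[
c_p\Phi\le\Gamma\le C_p\Phi\quad\text{if }p\le2,\qquad\qquad c_p\Phi\le\Gamma\le C_p\sqrt d\,\Phi\quad\text{if }p>2 .
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Exact minimization over the $\ell_p$ ball attains the first two terms of $\Phi$, by Lemma \ref{lem:exact}. For the third term, apply Theorem \ref{thm:swpa} if $p\le2$, and Theorem A if $p>2$, with $\eps/4$ in place of $\eps$. This multiplies $b$ by at most $4^{q-1}$ when $p>1$, and leaves it unchanged when $p=1$.

\emph{Lower bound.} It suffices to bound $\Gamma$ below by a constant times one of the terms of $\Phi$. Put $E=10^8\eps\le1$ and $T=3E/(rB)$. For $\eta=\sqrt E$, condition \eqref{eq:budget} reads $\rho j^{1/q}\ge T$. We apply Lemma \ref{lem:pair} in three cases.

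If $T\le r/(4L)$, take $j=1$, $\rho=r/(4L)$ and $\eta^2=\min\{1,r^2B/(12L)\}\ge E$. Then $n=1$, and
\[
\Gamma\ge\frac1{2000}\min\Big\{1,\ r\sqrt{\frac B{12L}}\Big\}.
\]

If $r/(4L)<T\le\frac14$, take $j=1$, $\rho=T$ and $\eta=\sqrt E$. Then $n\le5TL/r$, and
\[
\Gamma\ge\frac{r^2B}{30000\,L\sqrt E}.
\]
This suffices because $b\le B$.

If $T>\frac14$, then $B<1$, so $p>1$ and $q$ is finite. Take $\rho=\frac14$, $\eta=\sqrt E$ and $j=\lceil(4T)^q\rceil$. This $j$ is admissible because
\[
j\le2(4T)^q=2(12E/r)^qB^{-q}\le2M/25\le m_0 .
\]
Since $n\le2L/r$ and $b\le B(rB/\eps)^{q-1}$, we get
\[
\Gamma\ge\frac{r\sqrt E}{8000\,L}\Big(\frac{rB}{12E}\Big)^q\ge c_p\frac{r^2b}{L\sqrt\eps}.\qedhere
\]
\end{proof}

Table \ref{tab} lists the three regimes of the theorem.

\begin{table}[ht]
\centering
\caption{Optimal stability against weights with $\|\beta\|_p\le B=KM^{-1/q}$ (for $p>2$, in fixed dimension)}\label{tab}
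\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Accuracy & Order of $\Gamma$\\ \hline
$\eps\le r^2B/L$ & $\min\{1,\ r\sqrt{B/L}\}$\\ \hline
$r^2B/L\le\eps\le rB$ & $r^2B/(L\sqrt\eps)$\\ \hline
$\eps\ge rB$ & $r^{q+1}K^q/(\eps^{\,q-1/2}ML)$\\ \hline
\end{tabular}
\end{table}

We note two consequences. First, fix $r$, $\eps$ and $p>1$, and let $N\to\infty$. Then $\Gamma=O(1/N)$ if and only if $K=O(1)$, whatever the dimension $d\ge3$. For necessity, the first two terms of $\Phi$ are at least $1/\sqrt N$, and $Mb\ge K$. Sufficiency follows from Theorem \ref{thm:swpa}, since for $p>2$ the $\ell_p$ ball lies in the Euclidean ball with the same $K$.

Second, take $p=1$ and $B=1$. The weights in Lemma \ref{lem:pair} are then nonnegative with sum at most $1$. The remaining mass can be split equally between two partitions with local solutions $\omega e_2$ and $-\omega e_2$. So the lower bound applies to rules that compete only with the simplex. Their optimal stability is $\Theta(\min\{1,\ r/\sqrt L,\ r^2/(L\sqrt\eps)\})$, which does not depend on $M$.

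\section{Conclusion}

The stability of WPA has order $\min\{1,r/\sqrt{\sigma L}\}$ and does not improve with the number of partitions. The rate $O(\frac1{ML})$ can nevertheless be achieved with learnt weights and without assumptions on the local solutions. Theorem \ref{thm:main} gives its exact cost in accuracy over all weighting rules. These results concern worst-case datasets, and WPA may be much more stable on typical ones. The exact dependence on the dimension for $p>2$ remains open.

\section*{Appendix A}

\begin{thmA}
For every $p\in[1,\infty]$ there is a $4\eps$-accurate weighting rule with stability at most $32\sqrt d\,r^2b/(L\sqrt\eps)$.
\end{thmA}

The proof combines Lemma \ref{lem:clip} with two classical ideas: sets of approximate minimizers vary in a Lipschitz way \cite{aw}, and the Steiner point is a Lipschitz selection from convex sets \cite{schneider}.

\begin{proof}
For a nonempty compact convex set $C\subset\RR^d$, let $h_C(z)=\max_{w\in C}z^Tw$. Let $Z$ be a standard Gaussian vector. The Steiner point is
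\[
\mathrm{st}(C)=\EE\nabla h_C(Z)=\EE[Zh_C(Z)],
\]
where the second equality is Gaussian integration by parts. It lies in $C$, because $\nabla h_C(Z)\in C$ almost surely. If $C$ and $C'$ have Hausdorff distance $d_H$, then for every unit vector $x$,
\[
x^T(\mathrm{st}(C)-\mathrm{st}(C'))\le d_H\,\EE\big[|x^TZ|\,\|Z\|\big]\le\sqrt d\,d_H .
\]

Let $v=\min_{\beta\in\mathcal B}F_S(\hW\beta)$ and $C=\{w\in\hW\mathcal B:F_S(w)\le v+\eps\}$. The rule returns $\mathrm{st}(C)$. It is $4\eps$-accurate by Lemma \ref{lem:clip}. Since $v+\eps\le2$, all elements of $C$ have norm at most $2$. We may therefore assume $b\delta\le1$.

Let $\beta\in\mathcal B$ with $\hW\beta\in C$. The argument for \eqref{eq:lip2}, with radius $2$ in place of $1$, gives
\[
F_{S'}(\hW'\beta)\le F_S(\hW\beta)+\tfrac72rb\delta+3r/N\le F_S(\hW\beta)+\kappa,\qquad\kappa:=5rb\delta .
\]
Applying this to the minimizers, in both directions, gives $|v-v'|\le\kappa$. Hence $F_{S'}(\hW'\beta)\le v'+\eps+2\kappa$. By Lemma \ref{lem:sc}(a), $\hW'\beta$ is within $\sqrt{2(\eps+2\kappa)}$ of the minimizer of $F_{S'}$ over $\hW'\mathcal B$. Move it towards that minimizer by the fraction $2\kappa/(\eps+2\kappa)$ of the distance. By convexity, the resulting point lies in $C'$. The same holds with $S$ and $S'$ exchanged, so
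\[
d_H\le b\delta+2\sqrt2\,\kappa/\sqrt\eps\le16\,rb\delta/\sqrt\eps=32\,r^2b/(L\sqrt\eps).\qedhere
\]
\end{proof}

\section*{Appendix B}

\begin{thmB}
Assume \eqref{eq:range}, $\eps\le10^{-8}$, $\min\{M,L\}\ge1/\eps$ and $d\ge M$. Then $\Gamma\ge c/(\eps N)$ for all $p$ and all $K\ge1$, where $c>0$ is an absolute constant.
\end{thmB}

For $K=1$ and $p>1$ we have $\Phi\le r^{q+1}\eps^{1/2-q}/N$. If $p>3$, then $q<\frac32$, so $\Gamma/\Phi$ is unbounded as $\eps\to0$ with $r$ fixed. Thus for $p>3$ the upper bound in Theorem \ref{thm:main} must depend on $d$.

\begin{proof}
Put $m_0=\lfloor M/6\rfloor$, $\pi=\omega m_0/M\ge\frac1{48}$, $\zeta=6\eps/\pi^2\le1$ and $n=\lceil\omega\zeta L\rceil$. Take orthonormal vectors $e_1,e_2,f_1,\dots,f_{m_0}$. For $s\in\{-1,1\}^{m_0}$, the dataset $S^s$ has the following nonzero partitions.
\begin{itemize}
\item There are $m_0$ partitions with a block of $e_1$ and a block of $4e_1+e_2$. Their local solution is $\omega e_1$.
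\item There are $m_0$ partitions with a block of $-5e_1$. Their local solution is a multiple of $e_1$.
\item For each $m\le m_0$, one partition has a block of $f_m$ and $n$ copies of $s_m(\omega\zeta L/n)e_2$. A second partition has the negatives of these points. Their local solutions are the means $\pm\omega(f_m+\zeta s_me_2)$.
\end{itemize}
The mean of all the points is $\pi e_2$. Hence
\[
F_{S^s}(w)\ge1+\tfrac12\|w\|^2-\pi e_2^Tw,
\]
with equality when all margins are at most $1$. Equality holds at
\[
w=\frac1M\sum_{m\le m_0}s_m\,\omega(f_m+\zeta s_me_2)=\frac\omega M\sum_{m\le m_0}s_mf_m+\pi\zeta e_2 .
\]
The weights of this vector have $\ell_p$ norm at most $M^{-1/q}\le B$. Therefore
\[
\OPT(S^s)\le1+\frac1{2M}+\frac{\pi^2\zeta^2}2-\pi^2\zeta\le1-2\eps .
\]
An $\eps$-accurate rule must then have $\pi e_2^TA(S^s)\ge\eps$. Every $w$ in the column space satisfies $e_2^Tw=\zeta\sum_ms_mf_m^Tw$. So, for all $s$,
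\[
\sum_{m\le m_0}s_mf_m^TA(S^s)\ge\pi/6 .
\]
Now choose $s$ uniformly at random. Flipping $s_m$ replaces $2n$ points, so $\EE[s_mf_m^TA(S^s)]\le n\gamma(A)$. It follows that $\gamma(A)\ge\pi/(6m_0n)=\omega/(6Mn)$. Finally, $n=O(\eps L)$ because $\eps L\ge1$.
\end{proof}

\end{document}
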